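# Turning points limit the gain from averaging local constant and local linear estimators

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We bound the risk of all locally weighted averages of the two estimators whose weights and bandwidths do not depend on the errors.
- For smooth models in general position with two or more turning points, and bandwidths of the same order, the best rate is $n^{-6/7}$. We find the exact constant.
- In that setting the rate requires unbounded weights and asymptotically equal bandwidths.

**Abstract.** Liu (2018) averages the local constant and local linear estimators, allowing signed weights and separate bandwidths. We determine how much can be gained when the weight varies with the point of estimation and may depend on the design and the true model, though not on the errors. Consider a smooth model in general position whose regression function has at least two turning points. For small bandwidths of the same order, the least conditional integrated mean squared error is asymptotic to an explicit constant times $n^{-6/7}$, however smooth the model is. If the bandwidth ratio has a finite positive limit other than one, the rate $n^{-4/5}$ cannot be improved. We also treat diverging ratios, and show that plug-in weights from an accurate independent pilot attain the constant.

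*JEL classification:* C14, C51, C52

*Keywords:* Local weights; Lower bound; Model averaging; Saturation

## 1. Introduction

Combining kernel estimators is an old way to improve them. Schucany and Sommers (1977) cancel the leading bias with two estimators whose biases are proportional. Choi and Hall (1998) and Cheng et al. (2007) combine local linear fits made at nearby points, to lower the bias and the variance respectively. The local constant and local linear estimators are a harder pair, because their biases are usually not proportional. The ridge estimator of Seifert and Gasser (2000) combines them with a common bandwidth and a local weight in $[0,1]$. Liu (2018) removes both constraints and studies optimal global and local weights. His expansion of the weighted integrated mean squared error (WIMSE) typically yields a smaller constant at the usual rate $n^{-4/5}$.

This paper asks how far that improvement can go. A signed local weight can cancel the whole bias at any point where the two biases differ, so pointwise calculations suggest no limit short of $n^{-1}$. We show that there is a global obstruction. If the regression function has both a peak and a trough, the two bias curves must cross for every pair of small bandwidths. Near a crossing, the weight needed to remove the bias inflates the variance.

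For smooth models of this kind in general position, with bandwidths below a small constant and tuning that does not depend on the errors, we obtain the following rates.

| Restriction | Best order of the WIMSE |
|---|---|
| Weights and bandwidth ratio bounded | $n^{-4/5}$ |
| Bandwidth ratio tends to $\gamma\in(0,\infty)$, $\gamma\ne1$ | $n^{-4/5}$ |
| Larger bandwidth is $o(n^{1/14})$ times the smaller | $n^{-6/7}$, with exact constant |
| Ratio unrestricted | $n^{-8/9}$ |

The first row assumes bounded third moments, and it holds even for weights that depend on the errors. Attaining the last row uses the further condition that $m''$ has simple zeros. Thus signed weights improve the rate, whereas separate bandwidths add nothing to first order until their ratio reaches order $n^{1/14}$.

The closest work is that of Liu (2018) and Seifert and Gasser (2000). Chernova et al. (2020) match the best global combination of kernel density estimators, and Belomestny and Spokoiny (2007) use local aggregation to compete with the best single estimator at each point. Our benchmark is the best affine combination at each point, and we know of no earlier determination of its integrated risk. That ideal local tuning can annihilate a bias is known for bandwidths (Hazelton, 1998; Sain and Scott, 2002), as is the difficulty of imitating such tuning (Devroye and Lugosi, 2000). Our bounds concern the averaging estimator. They are not minimax bounds, and higher-order local polynomials converge faster in sufficiently smooth models.

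## 2. Model and estimation

The data $(x_i,y_i)$, $i\le n$, are independent and identically distributed, with

$$y_i=m(x_i)+e_i,\qquad E(e_i\mid x_i)=0,\qquad E(e_i^2\mid x_i=x)=\sigma^2(x).$$

The scalar regressor has density $f$. Let $\hat m_{LC}$ and $\hat m_{LL}$ be the local constant and local linear estimators with kernel $k$ and bandwidths $h_0$ and $h_1$. For a real-valued function $\lambda$, set

$$\hat m_{LW}(x)=\lambda(x)\hat m_{LL}(x)+\{1-\lambda(x)\}\hat m_{LC}(x).\tag{1}$$

We condition on the design, since the unconditional variance of $\hat m_{LL}$ can be infinite (Seifert and Gasser, 1996). The least MSE and the least WIMSE are

$$r(x)=\min_{\lambda\in\mathbb R}E[\{\hat m_{LW}(x)-m(x)\}^2\mid x_1,\dots,x_n],\qquad R_n(h_0,h_1)=\int r(x)w(x)\,dx.$$

A lower bound for $R_n$ that is uniform in the bandwidths applies to any tuning based on the design, the true model or an independent sample. If it holds with probability tending to one, it also bounds the unconditional WIMSE, up to a factor $1-o(1)$. Some restriction on the use of the errors is unavoidable: without one, any estimator has the form (1) wherever $\hat m_{LL}\ne\hat m_{LC}$.

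Both bandwidths range over $\mathcal H_n=[(\log n)^2/n,\bar h]$, where $\bar h<1$ is a sufficiently small constant depending on the model. Write

$$h=\min(h_0,h_1),\qquad H=\max(h_0,h_1),\qquad \delta=1-h/H,$$

and let $R_n^*(\Gamma)$ be the infimum of $R_n$ over the pairs with $H/h\le\Gamma$.

## 3. Asymptotic theory

Put $\kappa_2=\int u^2k$, $\upsilon=\int k^2$ and $\upsilon_2=\int u^2k^2$. The leading bias functions and their weighted difference are

$$B_1=\frac{\kappa_2m''}{2},\qquad B_0=B_1+\frac{\kappa_2m'f'}{f},\qquad D_\theta=\theta B_1-(1-\theta)B_0 .$$

The proofs are in the Appendix.

**Assumption 1.** The regressor is supported on a compact interval $\mathcal X$, on which $m\in C^3$, $f\in C^2$ and $f>0$.

**Assumption 2.** The function $\sigma^2$ is continuous and positive on $\mathcal X$.

**Assumption 3.** The kernel is a symmetric density of bounded variation. It vanishes outside $[-1,1]$, and is positive and Lipschitz near zero.

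**Assumption 4.** The function $w$ is continuous and positive on a compact interval $\mathcal W$ interior to $\mathcal X$, and is zero elsewhere.

A *turning point* is a zero of $m'$ in $\mathcal W$.

**Assumption 5 (general position).** No two of $m'$, $m''$ and $f'$ vanish at the same point of $\mathcal W$. The function $f'$ has finitely many zeros there, and neither endpoint is a turning point.

**Assumption 6 (crossing).** There is a turning point, and $D_\theta$ takes both signs on $\mathcal W$ for every $\theta\in[0,1]$.

Assumption 5 makes the turning points finite in number and ensures that $B_0$ and $B_1$ have no common zero. It excludes the uniform design, where $B_0=B_1$.

Given Assumption 5, *two turning points imply Assumption 6*. At a turning point $D_\theta=(2\theta-1)B_1$, and $B_1$ has opposite signs at consecutive turning points. This settles $\theta\ne1/2$. The remaining function $D_{1/2}=-\kappa_2m'f'/(2f)$ changes sign at each turning point. An example is $m(x)=\sin2\pi x$ and $f(x)=x+1/2$ on $[0,1]$, with $\mathcal W=[0.1,0.9]$.

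**Theorem 1.** *Under Assumptions 1–6 there is $c>0$ such that, with probability tending to one, for all $h_0,h_1\in\mathcal H_n$,*

$$R_n(h_0,h_1)\ge c\min\left\{n^{-4/5},\ \frac1{nh}+\frac{h^{7/2}(\delta+h)}{H^2\sqrt n}\right\}.\tag{2}$$

*In particular, with $g=H/h$,*

$$R_n(h_0,h_1)\ge\begin{cases}c\,(n^{-6/7}+\delta^{2/5}n^{-4/5}),&g\le2,\\[2pt] c\,\{(ng)^{-4/5}+n^{-8/9}\},&g\ge2.\end{cases}\tag{3}$$

Liu (2018) assumes that $h_1/h_0\to\gamma\in(0,\infty)$. By (3), if $\gamma\ne1$ then no weight function improves on the rate of the local linear estimator alone. When $\gamma=1$, the rate $n^{-6/7}$ requires $h_1/h_0=1+O(n^{-1/7})$.

The last term of (2) is the cost of a crossing. There the difference of the two estimators has standard deviation at least of order $(\delta+h)/\sqrt{nh}$, while its mean has slope $O(H^2)$. Dividing the first by the second gives the length of an interval on which a squared bias of order $h^4$ cannot be removed without a comparable cost in variance.

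To state the exact limit, define

$$V=\upsilon\int\frac{\sigma^2(x)}{f(x)}w(x)\,dx,\qquad T=\frac\pi4\,\kappa_2\sqrt{\upsilon_2}\sum_{t\in\mathcal W:\,m'(t)=0}\frac{|m''(t)|\,\sigma(t)\,w(t)}{\sqrt{f(t)}}.$$

**Theorem 2.** *Under Assumptions 1–6, if $1\le\Gamma_n=o(n^{1/14})$, then*

$$n^{6/7}R_n^*(\Gamma_n)\ \to_p\ C^o=\tfrac75\,V^{5/7}\left(\tfrac52T\right)^{2/7}.$$

*The limit is attained by $h_0=h_1=a^on^{-1/7}$, where $a^o=\{2V/(5T)\}^{2/7}$.*

A sum over the turning points takes the place of the familiar integral of $(m'')^2$. Shrinking neighborhoods of these points carry two sevenths of the optimal risk.

The next result covers all bandwidth ratios and shows the role of Assumption 6.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(i) We have $R_n^*(1)=O_p(n^{-6/7})$.*

*(ii) If there is no turning point, or if some $D_\theta$ with $\theta\in[0,1]$ has no zero in $\mathcal W$, then $R_n=O_p(n^{-1})$ for some fixed pair of bandwidths.*

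*(iii) Suppose that Assumptions 5 and 6 hold and that the zeros of $m''$ in $\mathcal W$ are simple. For every sequence $\Gamma_n\ge1$, with probability tending to one,*

$$R_n^*(\Gamma_n)\asymp\min\{n^{-6/7},\ (n\Gamma_n)^{-4/5}+n^{-8/9}\}.$$

Among models in general position, Assumption 6 and part (ii) leave out only borderline cases in which some $D_\theta$ touches zero without changing sign. The weights in Theorem 3 use the true model, and we do not claim that the rate in (ii) is feasible.

## 4. Data-driven weights

Bounded weights cannot improve the rate, even if they are chosen from the same sample by cross-validation or by any other method.

**Theorem 4.** *Let Assumptions 1–6 hold with $\sup_xE(|e_i|^3\mid x_i=x)<\infty$, and fix $\Lambda,\Gamma<\infty$. There is $c>0$ such that the following holds with probability tending to one. For all $h_0,h_1\in\mathcal H_n$ that do not depend on the errors and satisfy $H/h\le\Gamma$, and for every data-dependent weight with $|\lambda(x)|\le\Lambda$, the conditional WIMSE of (1) is at least $cn^{-4/5}$.*

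Unbounded plug-in weights do reach the limit in Theorem 2. Take a common bandwidth $h$. Let $z(x)$ be the kernel-weighted mean of $x_i-x$, and write $\hat m_{LL}=\sum l_{1i}y_i$ and $\hat\beta=\sum l_{2i}y_i$ for the local intercept and slope. The fitted line passes through the weighted means, which gives the standard identity behind local ridge regression:

$$\hat m_{LC}=\hat m_{LL}+z\hat\beta,\qquad\text{so}\qquad \hat m_{LW}=\hat m_{LL}-\tau\hat\beta,\quad\tau=(\lambda-1)z.\tag{4}$$

Given pilot estimates $\tilde m$ and $\tilde\sigma^2$, put

$$\tilde b=\sum l_{1i}\tilde m(x_i)-\tilde m(x),\qquad\tilde p=\sum l_{2i}\tilde m(x_i),\qquad\tilde\omega^2=\sum l_{2i}^2\tilde\sigma^2(x_i),$$

$$\hat\lambda(x)=1+\frac{\tilde b\,\tilde p}{z\,(\tilde p^2+\tilde\omega^2)}.\tag{5}$$

**Theorem 5.** *Let Assumptions 1–6 hold. Suppose that an independent sample yields $\tilde a\to_pa^o$, an absolutely continuous $\tilde m$ and an estimate $\tilde\sigma^2$ such that, on a neighborhood of $\mathcal W$,*

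$$\sup|\tilde m'-m'|=o_p(n^{-2/7}),\qquad\sup|\tilde\sigma^2-\sigma^2|=o_p(1).$$

*With $h_0=h_1=\tilde an^{-1/7}$ and the weight (5), the WIMSE conditional on the design and the pilot sample is $\{C^o+o_p(1)\}n^{-6/7}$.*

Such pilots exist, for example, when $m$ has four bounded derivatives and the errors are uniformly sub-Gaussian. From $N$ observations, local polynomial fitting then estimates $m'$ uniformly at the rate $(\log N/N)^{1/3}$ (Stone, 1982; Masry, 1996), and $m''$, $f$ and $\sigma^2$ have uniformly consistent estimators. Holding out $N\approx n/\log n$ observations suffices and costs nothing to first order. To estimate the sum in $T$, insert the pilots into $(2\epsilon)^{-1}\int1\{|m'|\le\epsilon\}(m'')^2\sigma f^{-1/2}w$ with $\epsilon=n^{-1/7}$.

## 5. Conclusion

For models in general position with a peak and a trough, and bandwidths of the same order, local weights that do not depend on the errors improve the rate from $n^{-4/5}$ to $n^{-6/7}$ and no further. Of the two relaxations in Liu (2018), unrestricted weights produce this gain, and a common bandwidth is asymptotically optimal.

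## Appendix. Proofs

Index $0$ refers to the local constant estimator and index $1$ to the local linear one. Positive constants $c,C$ do not depend on $n$, $x$ or the bandwidths. We reduce $\bar h$ finitely many times, which leaves earlier bounds valid.

### A.1. Preliminaries

Let $\varepsilon_j=\{\log n/(nh_j)\}^{1/2}$ and $u_i=(x_i-x)/h_j$. There are events $E_n$, of probability tending to one, on which

$$\left|\frac1{nh_j}\sum_i\phi(u_i)-\int\phi(u)f(x+h_ju)\,du\right|\le C\,\mathrm{TV}(\phi)\,\varepsilon_j\tag{A.1}$$

for all $x\in\mathcal W$, all $h_j\in\mathcal H_n$ and all $\phi$ vanishing outside $[-1,1]$. Here TV is total variation on the line. For indicators of intervals, apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints on a grid of mesh $1/n$, and sandwich any other interval between two of these. On $[-1,1]$, a general $\phi$ is a difference of two monotone functions bounded by $\mathrm{TV}(\phi)$. Integrating over their level sets gives (A.1).

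We work on $E_n$ with $n$ large. Remainders are uniform in $x$ and in the design. Note that $\varepsilon_j=o(1)$ always, and $\varepsilon_j=o(h_j)$ when $h_j\ge n^{-1/5}$.

Let $S_\ell=(nh_j)^{-1}\sum k(u_i)u_i^\ell$ and $\Delta=S_0S_2-S_1^2$, evaluated at the bandwidth in use. The smoothing weights are

$$l_{0i}=\frac{k(u_i)}{nh_0S_0},\qquad l_{1i}=\frac{k(u_i)(S_2-S_1u_i)}{nh_1\Delta},\qquad l_{2i}=\frac{k(u_i)(S_0u_i-S_1)}{nh_1^2\Delta}.$$

Let $\xi_j=\sum l_{ji}e_i$, and let $\|\cdot\|$ be the $L^2$ norm conditional on the design. By (A.1), for $j=0,1$,

$$l_{ji}=\frac{k(u_i)}{nh_jf(x)}\{1+O(h_j+\varepsilon_j)\},\qquad\|\xi_j\|^2\asymp\frac1{nh_j}.\tag{A.2}$$

If $h_j\to0$, then $\|\xi_j\|^2\sim\upsilon\sigma^2/(nh_jf)$.

For the biases, put $\rho(x,y)=\int_0^1(1-t)m''(x+ty)\,dt$ and $Q_\ell=(nh_j)^{-1}\sum k(u_i)u_i^\ell\rho(x,h_ju_i)$. Taylor's formula gives the conditional biases exactly:

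$$b_0=\frac{h_0m'S_1+h_0^2Q_2}{S_0},\qquad b_1=\frac{h_1^2(S_2Q_2-S_1Q_3)}{\Delta}.$$

A bar on these quantities means that each sum is replaced by its integral from (A.1). By symmetry of $k$,

$$\bar S_1/h_j=\int u^2k(u)\int_0^1f'(x+th_ju)\,dt\,du.$$

Hence $\bar S_0,\bar S_1/h_j,\bar S_2,\bar Q_2,\bar Q_3$ are $C^1$ functions of $(x,h_j)\in\mathcal W\times[0,\bar h]$. At $h_j=0$ they equal $f,\kappa_2f',\kappa_2f,fB_1,0$. It follows that there are $C^1$ functions $G_j$, with $G_j(x,0)=B_j(x)$, such that

$$\bar b_j=h_j^2G_j(x,h_j),\qquad|b_j-\bar b_j|\le C(|m'(x)|+h_j)\sqrt{h_j\log n/n}.\tag{A.3}$$

The last bound is $o(h_j^2)$ when $h_j\ge n^{-1/5}$.

Let $b,\xi$ belong to the estimator with the smaller bandwidth, taken to be $\hat m_{LL}$ in a tie. Let $b^+,\xi^+$ belong to the other one. Put

$$d=b_1-b_0,\qquad \bar d=\bar b_1-\bar b_0,\qquad\eta=\xi_1-\xi_0,\qquad s=\|\eta\|.$$

The error of (1) is $b+\xi+\mu(d+\eta)$, where $\mu$ is $\lambda$ or $\lambda-1$. Define $q=\min_\mu\|b+\mu(d+\eta)\|$. Direct minimization and the triangle inequality give

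$$q^2=\frac{b^2s^2}{s^2+d^2}\quad(s>0),\qquad|\sqrt r-q|\le\|\xi\|.\tag{A.4}$$

We use the Cauchy–Schwarz inequality in two ways. The smoothing weights of (1) sum to one and at most $CnH$ of them are nonzero, so

$$\|\xi+\mu\eta\|^2\ge c/(nH)\quad\text{for all }\mu.\tag{A.5}$$

Also, for any numbers $\psi_i$,

$$\Big|\sum(l_{1i}-l_{0i})\psi_i\Big|\le s\,\Big\{\sum\psi_i^2/\sigma^2(x_i)\Big\}^{1/2}.\tag{A.6}$$

### A.2. Two lemmas

Both lemmas use Assumptions 1–6. For each turning point $t$, fix a closed interval $N_t\subset\mathcal W$ centered at $t$ on which $m''$, $f'$ and $B_0$ do not vanish. Take these intervals disjoint.

**Lemma 1.** *For every pair of bandwidths, $\bar d$ has a zero $x_*\in\mathcal W$. There is $\delta_0\in(0,1/2)$ such that, if $\delta\le\delta_0$, each $N_t$ contains a zero with $|x_*-t|\le C(\delta+h)$. For any zero $x_*$ and any $x\in\mathcal W$ with $|x-x_*|\le c$,*

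$$|\bar b(x)|\ge ch^2,\qquad|\bar d(x)|\le CH^2|x-x_*|.$$

*Proof.* Let $\theta=h_1^2/(h_0^2+h_1^2)$. By (A.3), $\bar d/(h_0^2+h_1^2)=D_\theta+O(H)$. Assumption 6 and compactness give $\max D_\theta\ge c$ and $\min D_\theta\le-c$ for all $\theta$. So $\bar d$ changes sign when $\bar h$ is small.

Since $|\theta-1/2|\le\delta$, for $\delta\le1/2$ we also have

$$\frac{\bar d}{h_0^2+h_1^2}=-\frac{\kappa_2m'f'}{2f}+O(\delta+h).$$

On $N_t$, the first term on the right changes sign at $t$ and has modulus at least $c|x-t|$. This proves the second claim for small $\delta_0$ and $\bar h$.

At a zero, $\bar b_0=\bar b_1=\bar b$. Therefore $|\bar b|(h_0^{-2}+h_1^{-2})=|G_0|+|G_1|\ge c$, because $B_0$ and $B_1$ have no common zero. Thus $|\bar b(x_*)|\ge ch^2$. Finally, $\bar b$ and $\bar d$ have Lipschitz constants $Ch^2$ and $CH^2$. ∎

**Lemma 2.** *Let $h\ge n^{-1/5}$ and $s_0=(\delta+h)/\sqrt{nh}$. Then $s\ge cs_0$ on each $N_t$. If $\delta>\delta_0$, this holds on all of $\mathcal W$.*

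*Proof.* By (A.2) there is $\Gamma_0$ such that $\|\xi^+\|\le\|\xi\|/6$ whenever $H/h\ge\Gamma_0$. In that case $s\ge\|\xi\|-\|\xi^+\|\ge cs_0$ everywhere.

Let $H/h\le\Gamma_0$, and use (A.6) with $\psi_i=(x_i-x)^21\{|x_i-x|\le H\}$. We have $\sum l_{ji}\psi_i=\kappa_2h_j^2+O(h_j^3)$, $\sum\psi_i^2\le CnH^5$ and $H^2-h^2\ge\delta H^2$. Hence

$$\delta\le Cs\sqrt{nh}+Ch.$$

For small $\bar h$ this settles the case $\delta>\delta_0$.

Next take $\psi_i=(x_i-x)1\{|x_i-x|\le H\}$. Then $\sum l_{1i}\psi_i=0$, while

$$\sum l_{0i}\psi_i=h_0S_1/S_0=h_0^2\{\kappa_2f'/f+O(h_0)+o(1)\}.$$

Since $\sum\psi_i^2\le CnH^3$, (A.6) gives $h\le Cs\sqrt{nh}$ on $N_t$. Combining the two inequalities completes the proof. ∎

### A.3. Proof of Theorem 1

*Step 1.* We show that

$$R_n\ge c\min\{n^{-4/5},(nh)^{-1}\}.\tag{A.7}$$

Fix a large $\Gamma_1\ge\Gamma_0$. If $H\le n^{-1/5}$ or $H/h\le\Gamma_1$, then (A.7) follows from (A.5). Otherwise (A.3) gives, on $N_t$,

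$$|b^+|\ge cH^2,\qquad|b|\le Ch^2+o(H^2)\le|b^+|/2.$$

Let $\alpha$ be the weight on the estimator with bandwidth $h$. If $|\alpha|\le1/2$, the absolute bias is at least $|b^+|/4\ge cn^{-2/5}$. If $|\alpha|>1/2$, then $|1-\alpha|\le3|\alpha|$, and the standard deviation is at least $|\alpha|(\|\xi\|-3\|\xi^+\|)\ge\|\xi\|/4$. Integrating over $N_t$ proves (A.7).

*Step 2.* In view of (A.7), we may assume $h\ge n^{-1/5}$. Then $R_n\ge c/(nh)$, and (A.4) yields

$$\int q^2w\le2R_n+C/(nh)\le CR_n.$$

Take $x_*$ from Lemma 1, choosing it in some $N_t$ if $\delta\le\delta_0$. Let $I$ be an interval with endpoint $x_*$ and length $c_0s_0/H^2$, where $c_0$ is small. This length is at most $c_0(\delta+h)$, because $nh^5\ge1$. We can therefore place $I$ inside $\mathcal W$, and inside $N_t$ if $\delta\le\delta_0$.

On $I$ we have $|m'|+H\le C(\delta+h)$. This is trivial for $\delta>\delta_0$ and follows from Lemma 1 otherwise. So (A.3) gives $|d-\bar d|\le Cs_0\sqrt{hH\log n}$. Together with the two lemmas, this shows that on $I$,

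$$|b|\ge ch^2,\qquad s\ge cs_0,\qquad d^2\le Cs_0^2(1+h\log n).$$

Thus $q^2\ge ch^4/(1+h\log n)$ on $I$, and

$$R_n\ge\frac{c\,h^{7/2}(\delta+h)}{H^2\sqrt n\,(1+h\log n)}.$$

If $h\le1/\log n$, this and (A.7) give (2). If $h>1/\log n$, the right side is at least $cn^{-1/2}(\log n)^{-11/2}$, which exceeds $n^{-4/5}$.

*Step 3.* Minimizing over $h>0$ gives

$$\frac1{nh}+\frac{\delta h^{3/2}}{g^2\sqrt n}\ge c\,\delta^{2/5}(ng)^{-4/5},\qquad\frac1{nh}+\frac{h^{5/2}}{\sqrt n}\ge cn^{-6/7},\qquad\frac1{nh}+\frac{h^{7/2}}{\sqrt n}\ge cn^{-8/9}.$$

For $g\le2$, use the first two inequalities in (2). For $g\ge2$, use the first and third, with $\delta\ge1/2$ and $H\le1$. This proves (3). ∎

### A.4. Equal bandwidths

Let $h_0=h_1=h\ge n^{-1/5}$ be nonrandom, under Assumptions 1–4. The function $uk(u)$ is strictly increasing near zero, and on $E_n$ some $u_i$ lies in that neighborhood. Conditioning on the other design points, for each $i$ in turn, shows that $P(E_n\cap\{z(x)=0\})=0$ for every $x$. By Fubini's theorem we may assume that $z\ne0$ almost everywhere.

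Let $p$ and $\omega$ be the conditional mean and standard deviation of $\hat\beta$. By (4), $d=-zp$ and $s=|z|\omega$, so

$$q^2=\frac{b^2\omega^2}{p^2+\omega^2}.\tag{A.8}$$

The formulas in A.1 give

$$p=m'+h(S_0Q_3-S_1Q_2)/\Delta=m'+O(h^2),\qquad\omega^2=O(n^{-1}h^{-3}).$$

As $h\to0$, both $S_1/h$ and $Q_3/h$ converge uniformly to continuous functions. So if $hn^{1/7}\to a\in(0,\infty)$, there is a continuous function $p_0$ such that

$$p=m'+h^2p_0+o(h^2),\qquad\omega\sim h^2\omega_0,\qquad b=h^2B_1+O(h^3),\qquad\|\xi\|\asymp h^3,\tag{A.9}$$

where $\omega_0^2=\upsilon_2\sigma^2/(\kappa_2^2a^7f)$.

### A.5. Proof of Theorem 2

*Upper bound.* Take equal bandwidths with $hn^{1/7}\to a$. By (A.8) and (A.9), $q\le Ch^4/(|x-t|+h^2)$ on $N_t$, and $q=O(h^4)$ outside these intervals. On $N_t$, substitute $x=t+h^2y$. Dominated convergence gives

$$h^{-6}\int q^2w\ \to\ \sum_t\int_{-\infty}^\infty\frac{B_1^2\,\omega_0^2\,w}{(m''y+p_0)^2+\omega_0^2}\,dy=\sum_t\frac{\pi B_1^2\,\omega_0\,w}{|m''|}=a^{-7/2}T,\tag{A.10}$$

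with the functions in the sums evaluated at $t$. Also $\int q\|\xi\|w=O(h^7\log n)$ and $\int\|\xi\|^2w\sim V/(nh)$. By (A.4),

$$n^{6/7}R_n\le n^{6/7}\int(q+\|\xi\|)^2w\ \to\ V/a+Ta^{5/2}.\tag{A.11}$$

The limit is minimized at $a^o$, where it equals $C^o$.

*Lower bound.* It suffices to consider any sequence, or subsequence, of designs in $E_n$ and bandwidths with $H/h\le\Gamma_n$ and $R_n=O(n^{-6/7})$. Since $\Gamma_n=o(n^{1/14})$, (3) forces $g\le2$ eventually and $\delta=O(n^{-1/7})$. Then (2) forces $h\asymp n^{-1/7}$. Pass to a subsequence on which $hn^{1/7}\to a$, and fix a large $M$.

First consider the set $K_M=\{x\in\mathcal W:|m'f'|\ge1/M\}$. There $|d|\ge c_Mh^2$ and $|b|\le Ch^2$. Since $\int\{k(u)-k(uH/h)\}^2du\to0$, (A.1) and (A.2) give $s=o(\|\xi\|)$. If $|\mu|>1+|b/d|$, the absolute bias exceeds $|d|$, which is of larger order than $\|\xi\|$. Otherwise $\mu$ is bounded and $\|\xi+\mu\eta\|\sim\|\xi\|$. Hence

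$$\liminf n^{6/7}\int_{K_M}rw\ge\frac\upsilon a\int_{K_M}\frac{\sigma^2w}f.\tag{A.12}$$

Next fix a turning point $t$, and let $x_*=t+O(h)$ be the zero from Lemma 1. Consider $x=x_*+h^2y$ with $|y|\le M$. By (A.3), $|d-\bar d|=O(h^5\sqrt{\log n})$ and $\bar d'(x)=h^2\{(B_1-B_0)'(t)+o(1)\}$. With all functions evaluated at $t$, we get

$$b=h^2\{B_1+o(1)\},\qquad d=-h^4\{\kappa_2(f'/f)\,m''y+o(1)\}.$$

For a sharp bound on $s$, use (A.6) with $\psi_i=\psi((x_i-x)/h_0)$, where $\psi(u)=uk(u)$. By (A.1),

$$\sum l_{0i}\psi_i=h\upsilon_2f'/f+o(h),\qquad\sum\psi_i^2/\sigma^2(x_i)\sim nh\upsilon_2f/\sigma^2.$$

For the local linear weights, put $J=\int uk(u)\psi(uh_1/h_0)\,du$. Because $\psi$ is odd,

$$\Delta\sum l_{1i}\psi_i=S_2\{h_1f'J+o(h)\}-S_1\{fJ+o(1)\}.$$

This is $o(h)$, since $S_2=\kappa_2f+o(1)$ and $S_1=h_1\kappa_2f'+o(h)$. It follows that

$$s\ge h^4\{\kappa_2|f'/f|\,\omega_0-o(1)\}.$$

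The expression for $q$ in (A.4) increases with $s$, and $\|\xi\|=O(h^3)$. The factor $\kappa_2f'/f$ is nonzero and cancels, leaving

$$r(x)\ge h^4\left\{\frac{B_1^2\,\omega_0^2}{(m''y)^2+\omega_0^2}-o(1)\right\}.$$

For large $n$ the intervals $|x-x_*|\le Mh^2$ are disjoint from each other and from $K_M$. Integrate over them, add (A.12), and let $M\to\infty$. The integrals are evaluated as in (A.10), and we obtain

$$\liminf n^{6/7}R_n\ge V/a+Ta^{5/2}\ge C^o.\qquad∎$$

### A.6. Proof of Theorem 3

(i) Take $h_0=h_1=n^{-1/7}$. By (A.9), $p^2+\omega^2\ge c\{(m')^2+h^4\}$. So (A.8) gives

$$q^2\le Ch^6\left\{1+\frac{h^2(m'')^2}{(m')^2+h^4}\right\}.$$

The fraction equals $m''\{\arctan(m'/h^2)\}'$. Integration by parts bounds its integral over $\mathcal W$ by $\pi\sup|m''|+(\pi/2)\int|m'''|$. Now use $r\le2q^2+2\|\xi\|^2$.

(ii) If there is no turning point, take a small fixed common bandwidth. Then $|p|\ge c$, and (A.8) gives $q^2=O(n^{-1})$. If some $D_\theta$ has no zero, we may take $0<\theta<1$ by continuity. Choose small fixed bandwidths with $h_1^2/(h_0^2+h_1^2)=\theta$. Then $|d|$ is bounded away from zero, and $q^2\le b^2s^2/d^2=O(n^{-1})$. In both cases $\|\xi\|^2=O(n^{-1})$.

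(iii) The lower bound follows from (3). For $\Gamma_n\le n^{1/14}$, the upper bound is part (i). Otherwise put

$$g=\min(\Gamma_n,n^{1/9}),\qquad h_0=h=\bar h\,g^{4/5}n^{-1/5},\qquad h_1=H=gh\le\bar h.$$

By (A.2) and (A.3), $|b|\le Ch^2$, $s\le C(nh)^{-1/2}$ and $|d-\bar d|\le(nh)^{-1/2}$. Hence

$$q^2\le\frac{Ch^4}{1+nh\,\bar d^{\,2}}.$$

For small $\bar h$ and large $n$, the function $\bar d/H^2=G_1(\cdot,H)-g^{-2}G_0(\cdot,h)$ is as close as we wish to $B_1$ in $C^1(\mathcal W)$. The zeros of $B_1$ are simple. So $\mathcal W$ splits into finitely many fixed intervals, on each of which either $|\bar d|\ge cH^2$ or $|\bar d'|\ge cH^2$. On the first kind use $(1+y^2)^{-1}\le1/|y|$, and on the second substitute $y=\sqrt{nh}\,\bar d$. This gives

$$R_n\le\frac C{nh}+\frac{Ch^4}{H^2\sqrt{nh}}=O\{(ng)^{-4/5}\}.$$

Finally, $(ng)^{-4/5}=\max\{(n\Gamma_n)^{-4/5},n^{-8/9}\}$. ∎

### A.7. Proof of Theorem 4

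Constants may now depend on $\Lambda$ and $\Gamma$. We have $|\mu|\le\Lambda+1$. By Lemma 1, there is an interval in $\mathcal W$ of length at least $c$ on which $|\bar b|-(\Lambda+1)|\bar d|\ge ch^2$. The remainders in (A.3) are $o\{h^2+(nh)^{-1/2}\}$. For $x$ in this interval, consider the event

$$\operatorname{sign}(\bar b)\sqrt{nh}\,\xi>2,\qquad(\Lambda+1)\sqrt{nh}\,|\eta|<1.$$

On this event, the absolute error is at least $c\{h^2+(nh)^{-1/2}\}\ge cn^{-2/5}$ for all admissible $\mu$ simultaneously. It remains to bound the conditional probability of the event away from zero.

Suppose that this probability tends to zero along some sequence of designs, bandwidths and points. Pass to a subsequence on which the sign is constant and the covariance matrix of $\sqrt{nh}(\xi,\eta)$ converges. The third absolute moments of the summands total $O\{(nh)^{-1/2}\}$. By Lyapunov's theorem the vector converges in law to a centered, possibly degenerate, normal vector $(Z_1,Z_2)$.

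By (A.5), $\operatorname{Var}(Z_1+\mu Z_2)\ge c$ for every $\mu$. The support of the limit is a linear subspace, so it must contain the first coordinate axis. The open set defining the event meets that axis and therefore has positive limiting probability. This is a contradiction. ∎

### A.8. Proof of Theorem 5

Condition on the pilot sample, so that Section A.4 applies. We have

$$\sum l_{1i}=1,\qquad\sum|l_{1i}|\le C,\qquad\sum l_{2i}=0,\qquad\sum|l_{2i}|\le C/h.$$

The increments of $\tilde m-m$ within a window are $o_p(h^3)$. Hence, uniformly in $x$,

$$\tilde b-b=o_p(h^3),\qquad\tilde p-p=o_p(\omega),\qquad\tilde\omega-\omega=o_p(\omega).$$

Introduce the complex numbers $\zeta=p+\mathrm i\omega$ and $\tilde\zeta=\tilde p+\mathrm i\tilde\omega$. The value $\tau=b\operatorname{Re}(1/\zeta)$ satisfies $\|b-\tau\hat\beta\|=q=|b|\omega/|\zeta|$. The weight (5) corresponds to $\tilde\tau=\tilde b\operatorname{Re}(1/\tilde\zeta)$. Since $|1/\tilde\zeta-1/\zeta|=o_p(\omega/|\zeta|^2)$ and $\|\hat\beta\|=|\zeta|$,

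$$\|(\tilde\tau-\tau)\hat\beta\|=o_p(1)\,(h^3+q)$$

uniformly in $x$. The conditional root MSE is therefore at most $\{1+o_p(1)\}(q+\|\xi\|)$. The upper bound follows from (A.11), and the matching lower bound from Theorem 2. ∎
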